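# Beyond Halving: How Precisely a Shared Sample Can Attend to a Diffuse Far Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** MEROS (Yu, Xue, Wei and Zhao) estimates the far field of attention from one sample of keys that all queries share. If the far field is diffuse, its error bound on $N$ tokens scales as $N^{-1/2}$, so it halves when the image side doubles. We ask how far this law can be improved when the sample may depend on the input. Suppose the head dimension is $d$, values are bounded, and the far logits of each query span a range of at most $B$, where $B\ge d^2$. For budgets $r\in\{2,4,8\}$ and $B^{\sqrt d}\le N\le B^{c_0d}$, with $c_0$ a small absolute constant, we prove that the optimal worst-case root-mean-square error over queries is

$$N^{-1/2}\exp\Bigl(-\Theta\Bigl(\frac{\log^2N}{d\log B}\Bigr)\Bigr).$$

The upper bound is attained by a sample that keeps each key with probability $1/r$, weights it by $r$, and is found in subquadratic time. It assumes nothing about query or key norms. The lower bound holds for every shared sample with nonnegative weights. The results are asymptotic, and their constants give no numerical gain at current model sizes.

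> **What this paper shows**
> - **The halving law can be beaten.** For $N\le B^d$, an unbiased, input-dependent sample adds a constant multiple of $\theta=\log N/(d\log B)$ to the error exponent $1/2$.
> - **This gain is optimal** up to a constant factor when $d^{-1/2}\le\theta\le c_0$.
> - **Wide heads leave almost nothing to gain.** Once $d$ and $B$ exceed a constant times $\log^2N$, no shared sample beats $N^{-1/2}$ in the worst case by more than a factor $O(\log N)$.

## 1 Introduction

MEROS [1] computes the local tile and the global tokens of each query exactly. It reads the remaining keys through a sample with inclusion probability $1/r$ and weight $r$. Corollary 1 of [1] bounds the error by a multiple of $\sqrt{r/N}$, provided that no far cell holds much more than its share of the attention.

A sample fixed in advance cannot improve the order $N^{-1/2}$. With equal logits and independent random signs as values, every dropped key adds $N^{-2}$ to the mean squared error. A sample chosen from the input could do better. However, the known guarantees for attention coresets grow exponentially with the query and key norms [2–5], and diffuseness does not bound these norms.

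Diffuseness is useful for a different reason. Subtract each far logit from the largest far logit of its query. The resulting matrix $S$ is **nonnegative and of low rank**, and the far attention weights are proportional to $e^{-S}$. Diffuseness makes the factor of proportionality $O(1/N)$. We show that $e^{-S}$ is close to a matrix of small factorization norm, at a cost that depends on the logit range only through its logarithm. Balancing the sample against that part removes most of the variance.

The paper has three results.

- We approximate $e^{-S}$, for any nonnegative $S$ of rank $d$ with entries at most $B\ge d$, to mean squared error $5e^{-G}$ by a matrix of factorization norm $\exp O(\sqrt{dG\log B})$, for $1\le G\le d\log B$ (Theorem 1).
- We derive an unbiased sampler that beats the halving law on diffuse heads with bounded logit range (Theorem 2).
- We construct diffuse heads on which the gain in the exponent is optimal up to a constant, in the range stated above (Theorem 3 and Corollary 1).

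## 2 Related Work

**Attention coresets.** For unit keys and queries of norm at most $\rho$, Liberty, Andoni and Kleiner [2] obtain error $\varepsilon$ from $O(\sqrt d\,e^{\rho+o(\rho)}/\varepsilon)$ keys, with a nearly matching lower bound. Related norm-dependent bounds appear in [3–5]. A logit range of $B$ forces $\rho\ge B/2$, so that size exceeds $N$ throughout our range. Chen et al. [6] bound the key–query similarities, fix $\varepsilon$, and determine an exponential dependence on the logit scale. We study vanishing error under diffuseness.

**Bounds without norm assumptions.** Each row of $e^{-S}$ is a mixture of halfspace indicators. Halfspace discrepancy [7] therefore improves the exponent $1/2$ by order $1/d$ for scalar values. In our range the gain $\theta$ is larger by a factor of at least $\sqrt d$. Algorithms for attention at any temperature [8, 9] address running time, not the accuracy of a shared sample.

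**Balanced sampling.** Our sampler repeatedly applies the Gram–Schmidt walk [10, 11]. Repeated balanced halving has been used for attention before [2, 3, 12], and [12] relates its error to approximate low rank. What is new here is the bound on the effective rank.

**Low-rank matrices.** Lovett [13] found large constant rectangles in Boolean matrices of low rank. The closest result to our Lemma 1 is by Hunter, Milojević, Sudakov and Tomon [14]. For intersection matrices of set systems on $d$ points with zero density $e^{-G}$, they find zero rectangles of density $\exp(-O(\sqrt{dG}))$. They also show that this fails for signed matrices. Lemma 1 treats all bounded nonnegative matrices. Its second step, which spends entropy to flatten a spectrum, is in the spirit of Eldan [15].

Lemma 2 is a metric version of the rank-halving argument of Nisan and Wigderson [16]. Lemma 3 uses the Chebyshev truncation described in [17]. The lower bound squares hyperplane equations, as Erickson [18] did for halfspace emptiness, and selects queries by the barrier method of [19].

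## 3 Method

Each statement is followed by an outline of its derivation. Complete proofs are in Appendix B. Logarithms are natural, and $c,c_0,C$ are positive absolute constants.

### 3.1 Diffuse Heads and Shared Samples

A head has $N\ge512$ patch tokens, divided into tiles of 256, and some global tokens. Its logits are $s_{ij}=\mathbf q_i^\top\mathbf k_j$ with $\mathbf q_i,\mathbf k_j\in\mathbb R^d$ and $d\ge2$. Its values $\mathbf v_j\in\mathbb R^d$ have norm at most 1. Write $p_{ij}$ for the softmax weights and $\mathbf o_i$ for the output. The far field $\mathcal F_i$ of a patch query consists of the patches outside its tile.

We call the head **$(\kappa,B)$-diffuse** if every patch query satisfies

$$p_{ij}\le\kappa/N\quad\text{and}\quad|s_{ij}-s_{ij'}|\le B\qquad(j,j'\in\mathcal F_i).$$

The first condition follows from the hypothesis of Corollary 1 in [1], with its constant multiplied by 32.

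A **shared sample of budget $r$** is a random $w\in[0,\infty)^N$ with at most $N/r$ nonzero entries in expectation. It may depend on the whole input. Query $i$ multiplies $e^{s_{ij}}$ by $w_j$ on $\mathcal F_i$, keeps the other terms, and normalizes to obtain $\hat{\mathbf o}_i$. The error is

$$\mathrm{err}=\Bigl(\frac1N\sum_i\mathbb E\|\hat{\mathbf o}_i-\mathbf o_i\|^2\Bigr)^{1/2}.$$

### 3.2 The Far Field Has a Small Factorization

The factorization norm $\gamma_2(M)$ is the least value of $\max_x\|\alpha_x\|\max_y\|\beta_y\|$ over all representations $M_{xy}=\langle\alpha_x,\beta_y\rangle$. Exponentials of matrices are entrywise.

**Theorem 1 (Decomposition).** *Let $S$ be a finite matrix of rank at most $d$ with entries in $[0,B]$, where $B\ge d\ge2$. Let $\mu,\nu$ be probability measures on its rows and columns, and let $1\le G\le d\log B$. Then $e^{-S}=M_1+M_2$ with*

$$\gamma_2(M_1)\le\exp\bigl(C\sqrt{dG\log B}\bigr),\qquad\mathbb E_{\mu\times\nu}M_2^2\le5e^{-G}.$$

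To prove this, we identify rows and columns with vectors such that $S_{xy}=\langle x,y\rangle$. A rectangle $X\times Y$ has an **$(R,D)$-certificate** if there are matrices $0\prec K\preceq P$ with

$$x^\top P^{-1}x\le R\ \text{ on }X,\qquad y^\top Ky\le R\ \text{ on }Y,\qquad\log\frac{\det P}{\det K}\le D.$$

Here $R$ measures the size of the logits, and $D$ acts as a rank that ignores directions of small effect. Subrectangles inherit certificates.

**Lemma 1 (Flat rectangle).** *Let $S\ge0$ on a rectangle with an $(R,D)$-certificate and probability measures $\mu,\nu$. Suppose $(\mu\times\nu)\{S\le G\}\ge e^{-G}$, where $1\le G\le T$ and $GD\le T^2$. Then there are sets $X',Y'$ with $\mu(X'),\nu(Y')\ge e^{-40T}$, and a matrix $H\succ0$, such that $x^\top H^{-1}x$ and $y^\top Hy$ are at most $500(R+T)$ on $X'$ and $Y'$.*

*Derivation.* Among distributions on the entries with $S\le G$, we minimize mutual information plus two penalties. One charges for relative entropy. The other is a concave function of the mean of $S$ under the product of the marginals. Second-order optimality forces this mean to be small. Because $S\ge0$, the mean can fall only a little further, and minimizing it once more makes the singular values small.

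**Lemma 2 (Halving a certificate).** *Let $X\times Y$ have an $(R,D)$-certificate. Suppose that $H\succ0$ satisfies $x^\top H^{-1}x\le R'$ on $X'\subseteq X$ and $y^\top Hy\le R'$ on $Y'\subseteq Y$. Then $X'\times Y$ or $X\times Y'$ has an $(R+R',D/2)$-certificate.*

*Derivation.* We combine $H$ with $P$ and $K$ in two ways, whose log-determinant ratios add up to the original one.

**Lemma 3 (Using a certificate).** *Let $S\ge0$ on a rectangle with an $(R,D)$-certificate, and let $1\le G\le R$. There $e^{-S}$ is entrywise within $e^{-G}$ of a matrix with $\gamma_2\le\exp(D/2+16\sqrt{RG})$.*

*Derivation.* We cut the rows into $e^{D/2}$ clusters and use a polynomial of degree $O(\sqrt{RG})$ on each.

Theorem 1 follows by removing strips with Lemmas 1 and 2 until few small entries remain. We recurse on the strips and apply Lemma 3 once $D$ is small. The costs form a geometric series.

### 3.3 An Unbiased Sample That Beats Halving

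Put $\bar{\mathbf v}_j=(1,\mathbf v_j)/\sqrt2$. Define $M_{ij}=\exp(s_{ij}-\max_{j'\in\mathcal F_i}s_{ij'})$ for $j\in\mathcal F_i$, and $M_{ij}=0$ otherwise.

**Algorithm 1 (Balanced far-field sample).** Set $n=N/r$, $b=\lceil n^{1/8}\rceil$ and $w=\mathbf 1$. Repeat $\log_2r$ times:

1. Split the keys with $w_j>0$ into groups of $b$, the last possibly smaller.
2. Draw $b^3$ patch queries uniformly and independently, and compute their rows of $M$.
3. In each group, let $\hat\Gamma_{jk}$ be the average of $M_{ij}M_{ik}\langle\bar{\mathbf v}_j,\bar{\mathbf v}_k\rangle$ over these queries.
4. Independently in each group, draw signs $z$ by the Gram–Schmidt walk for $\hat\Gamma$, and replace $w_j$ by $w_j(1+z_j)$.

**Theorem 2 (Improved error law).** *Let $r\ge2$ be a power of two and $n=N/r\ge2$. Algorithm 1 uses $O(Nd\sqrt n\log r)$ arithmetic operations and exponentials. It returns $w\in\{0,r\}^N$ with $\Pr[w_j=r]=1/r$. On every $(\kappa,B)$-diffuse head with $B\ge d^2$,*

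$$\mathrm{err}\le C\kappa\,n^{-\frac12-c\min\{1,\ \log n/(d\log B)\}}.$$

*Derivation.* The variance that a group contributes is at most a constant times one plus its effective rank. Theorem 1 bounds this rank by $Cbe^{-G}$, with $G$ of order $\min\{\log b,\log^2b/(d\log B)\}$. The corresponding bound for independent signs is $b$.

As in MEROS, the far-field sums are unbiased and the samples of successive rounds are nested. The algorithm does not need to know $\kappa$ or $B$.

### 3.4 No Shared Sample Gains More

**Proposition 1 (Hard heads).** *Let $k,\ell\ge1$ and $g\ge2$ be integers, and put $Q=\ell g^2$. Suppose*

$$g^{k\ell}\ge N,\qquad d\ge4k\ell^2,\qquad B\ge kQ^2,\qquad(5Q)^k\le\sqrt N/4000.$$

*Then there is a $(4,B)$-diffuse head on which every shared sample of budget $r\ge2$ has $\mathrm{err}\ge c\,(5Q)^{-k}N^{-1/2}$. Its far field holds at least $3/4$ of every query's attention, and the masses of its $4\times4$ cells differ by at most a factor 4.*

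*Derivation.* Keys encode integer points, and each query tests $k$ linear equations through a sum of squares. Fourier analysis bounds every singular value of the resulting matrix from below. The retained keys therefore cannot compensate for the dropped ones.

**Theorem 3 (Limits of sampling).** *Put $\theta=\log N/(d\log B)$. In each case below there is a $(4,B)$-diffuse head on which every shared sample of budget $r\ge2$ obeys the bound.*

*(i) If $B\ge d^2$ and $d^{-1/2}\le\theta\le c_0$, then $\mathrm{err}\ge N^{-1/2-C\theta}$.*

*(ii) If $N\ge C$ and $d,B\ge C\log^2N$, then $\mathrm{err}\ge c/(\sqrt N\log N)$.*

**Corollary 1 (Optimal resolution law).** *Let $r\in\{2,4,8\}$, $B\ge d^2$ and $B^{\sqrt d}\le N\le B^{c_0d}$. The smallest error that shared samples of budget $r$ can guarantee on all $(4,B)$-diffuse heads is $N^{-1/2-\Theta(\theta)}$, with absolute implied constants.*

## 4 The Law in Practice

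**Deployment.** Algorithm 1 changes only which keys are gathered. One buffer still serves all tiles, with the single logit offset $\log r$. Unlike the sample of MEROS, it must be drawn for each input, and its size is random with mean $N/r$.

**Scope.** The error is averaged over queries. Rotary embeddings are covered, since they act on $\mathbf q_i$ and $\mathbf k_j$. Arbitrary additive position biases are not. The lower bound concerns reweighted subsets of the given keys, so it does not cover synthetic keys or a separate sample for each tile.

**Size of the effect.** The constants are large, and the range of Corollary 1 is nonempty only for large $d$. We report no experiments and claim no speedup for existing models. For $\theta<d^{-1/2}$, Theorem 2 still holds, but we do not prove that its gain is optimal.

## 5 Conclusion

With a bounded logit range, the diffuseness assumption of MEROS supports a faster error law than $N^{-1/2}$. The improvement needs an input-dependent sample, but keeps equal weights and unbiased far-field sums. For $B\ge d^2$ and resolutions between $B^{\sqrt d}$ and $B^{c_0d}$ tokens, the best possible gain in the exponent is $\Theta(\log N/(d\log B))$.

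# Appendix

## A Notation and Setting

Under a product measure $\mu\times\nu$, a matrix is an operator from $L^2(\nu)$ to $L^2(\mu)$. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ for its operator, Hilbert–Schmidt and trace norms. The trace norm is at most $\gamma_2$. The norm $\gamma_2$ is subadditive, submultiplicative under entrywise products, and unchanged by adding zero rows or columns.

Given an $(R,D)$-certificate, a substitution $x\mapsto Lx$, $y\mapsto L^{-\top}y$ makes $K=I$ and $P=\operatorname{diag}(\lambda_i)$. In these **normal coordinates**,

$$\lambda_i\ge1,\qquad\sum_i\log\lambda_i\le D,\qquad\sum_ix_i^2/\lambda_i\le R,\qquad\|y\|^2\le R.$$

Put $\mathcal I=\{i:\lambda_i>4\}$, so that $|\mathcal I|\le D$. Splitting the coordinates at a threshold $\tau>0$ gives

$$S=S^>+S^\le,\qquad\operatorname{rank}S^>\le\#\{i:\sqrt{\lambda_i}>\tau\},\qquad\gamma_2(S^\le)\le\tau R.\tag{1}$$

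We use one result on sampling, the covariance bound of [11] with design parameter $1/2$.

**(GS)** *Let $\hat\Gamma$ be a positive semidefinite $b\times b$ matrix with diagonal entries at most 1. In $O(b^4)$ operations, the Gram–Schmidt walk draws $z\in\{\pm1\}^b$ with $\mathbb Ez=0$ and $\mathbb Ezz^\top\preceq2(I+\hat\Gamma)^{-1}$.*

## B Proofs

### B.1 Proof of Lemma 1

Use normal coordinates. If $\mathcal I$ is empty, take the whole rectangle and $H=I$. Otherwise put

$$\varepsilon=G/T\le1,\qquad a=G+8\varepsilon R,\qquad a_i=\tfrac a2\sqrt{\lambda_i}.$$

For $m\ge0$ define

$$\Psi(m)=-8\varepsilon^2\sum_{i\in\mathcal I}\log\Bigl(1+\frac{a_i}{m+a}\Bigr).$$

This function is strictly increasing and concave. Since $1+\sqrt{\lambda_i}/2\le\sqrt{\lambda_i}$ on $\mathcal I$, we have $0\ge\Psi\ge-4\varepsilon^2D\ge-4G$.

*A first minimization.* For a probability measure $\pi$ on $\{S\le G\}$ with marginals $\pi_X,\pi_Y$, put $m(\pi)=\mathbb E_{\pi_X\times\pi_Y}S$. Its mutual information is

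$$\mathrm{MI}(\pi)=\mathrm{KL}(\pi\|\mu\times\nu)-\mathrm{KL}(\pi_X\|\mu)-\mathrm{KL}(\pi_Y\|\nu)\ge0.$$

By compactness, some $\pi$ minimizes

$$F(\pi)=\mathrm{MI}(\pi)+\varepsilon\,\mathrm{KL}(\pi\|\mu\times\nu)+\Psi(m(\pi)).$$

Conditioning $\mu\times\nu$ on $\{S\le G\}$ gives a competitor with $F\le2G$. Hence

$$\mathrm{KL}(\pi_X\|\mu)+\mathrm{KL}(\pi_Y\|\nu)\le\mathrm{KL}(\pi\|\mu\times\nu)\le6G/\varepsilon=6T.\tag{2}$$

Write $m=m(\pi)$, $u=m+a$ and

$$\beta=\Psi'(m)=\frac{8\varepsilon^2}{u}\sum_{i\in\mathcal I}\frac{a_i}{u+a_i}>0.$$

*The second variation.* Let $h$ have mean zero under $\pi$, and put $h_X=\mathbb E_\pi[h\mid x]$ and $h_Y=\mathbb E_\pi[h\mid y]$. For small $|t|$, the measure $(1+th)\pi$ is admissible, with marginals $(1+th_X)\pi_X$ and $(1+th_Y)\pi_Y$. The second derivative of $F$ at $t=0$ is nonnegative. Since $\Psi''\le0$, this gives

$$(1+\varepsilon)\mathbb E_\pi h^2-\mathbb E_\pi h_X^2-\mathbb E_\pi h_Y^2+2\beta\,\mathbb E_{\pi_X\times\pi_Y}[h_XSh_Y]\ge0.\tag{3}$$

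Take the singular value decomposition

$$\frac{\pi(x,y)}{\pi_X(x)\pi_Y(y)}=1+\sum_j\rho_jf_j(x)g_j(y),$$

where $\rho_j>0$ and the families $(f_j)$, $(g_j)$ are orthonormal with mean zero. Put $W_{jk}=\mathbb E_{\pi_X\times\pi_Y}[f_jSg_k]$. Then

$$m-\mathbb E_\pi S=-\sum_j\rho_jW_{jj}.\tag{4}$$

Choose $h=\sum_j\alpha_j(f_j+g_j)/(1+\rho_j)$. It has $h_X=\sum\alpha_jf_j$, $h_Y=\sum\alpha_jg_j$ and $\mathbb E_\pi h^2=\sum2\alpha_j^2/(1+\rho_j)$. So (3) becomes

$$\beta\,\alpha^\top W\alpha\ \ge\ \sum_j\alpha_j^2\,\frac{\rho_j-\varepsilon}{1+\rho_j}\ \ge\ -\varepsilon\|\alpha\|^2.\tag{5}$$

*The mean is small.* Let $J=\{j:W_{jj}<0\}$, and let $W_J$ be the principal submatrix on $J$. The first inequality in (5) gives $\rho_j<\varepsilon$ on $J$. By (4),

$$m-\mathbb E_\pi S\le-\varepsilon\operatorname{tr}W_J.$$

Apply (1) with $\tau=2u/a\ge2$. It writes $W_J$ as a matrix of rank at most $k=\#\{i:a_i>u\}$ plus one of trace norm at most $\tau R$. Choose an orthonormal basis of $\mathbb R^J$ with all but at most $k$ vectors in the kernel of the first matrix. The vectors in the kernel contribute at least $-\tau R$ to the trace. By (5), each other vector contributes at least $-\varepsilon/\beta$. Thus

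$$m-\mathbb E_\pi S\le\varepsilon\tau R+\varepsilon^2k/\beta.$$

The first term is at most $u/4$, because $a\ge8\varepsilon R$. Every index counted by $k$ lies in $\mathcal I$ and has $a_i/(u+a_i)>1/2$. So $\beta\ge4\varepsilon^2k/u$, and the second term is also at most $u/4$. Since $\mathbb E_\pi S\le G\le a$, we get $m-a\le(m+a)/2$, that is,

$$m\le3a.\tag{6}$$

*A second minimization.* Put $\eta=a/T$, and let $(\mu',\nu')$ minimize

$$\mathbb E_{\mu'\times\nu'}S+\eta\bigl(\mathrm{KL}(\mu'\|\mu)+\mathrm{KL}(\nu'\|\nu)\bigr).$$

By (2) and (6), the minimum is at most $9a$. As $S\ge0$, the mean $m'=\mathbb E_{\mu'\times\nu'}S$ is at most $9a$, and both divergences are at most $9T$.

Perturb the measures to $(1+tf)\mu'$ and $(1\pm tg)\nu'$, with $f,g$ of mean zero and unit norm. The second variation gives $|\mathbb E_{\mu'\times\nu'}[fSg]|\le\eta$. Let $S^\circ$ be $S$ minus its row means, minus its column means, plus $m'$. We have shown that $\|S^\circ\|_{\rm op}\le\eta$.

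Centering increases neither rank nor trace norm. By (1) with $\tau=2$, the singular values of $S^\circ$ after the first $|\mathcal I|$ sum to at most $2R$. Since $D\eta\le Ta/G=T+8R$,

$$\|S^\circ\|_{\rm tr}\le T+10R.$$

*Passing to sets.* Condition $\mu'$ and $\nu'$ on the rows and columns whose means are at most $2m'$. Each event has probability at least $1/2$, so the trace norm of $S^\circ$ at most doubles. Restoring the means adds at most $3m'\le27(T+8R)$. Under the conditioned measures, therefore, $\|S\|_{\rm tr}\le236(R+T)$.

This norm equals $\|\Sigma_x^{1/2}\Sigma_y^{1/2}\|_{\rm tr}$, where $\Sigma_x=\mathbb Exx^\top$ and $\Sigma_y=\mathbb Eyy^\top$. Add a small multiple of the identity to both matrices, keeping this quantity below $250(R+T)$. A substitution $x\mapsto Lx$, $y\mapsto L^{-\top}y$ makes the two matrices equal, and their common trace is that quantity. With $H=(L^\top L)^{-1}$, both $\mathbb E\,x^\top H^{-1}x$ and $\mathbb E\,y^\top Hy$ are thus at most $250(R+T)$.

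Markov's inequality gives sets $X',Y'$ with the required bounds and $\mu'(X'),\nu'(Y')\ge1/4$. Finally,

$$\mu'(X')\log\frac1{\mu(X')}\le\mathrm{KL}(\mu'\|\mu)+\log2\le10T.$$

So $\mu(X')\ge e^{-40T}$, and the same holds for $Y'$. ∎

### B.2 Proof of Lemma 2

For $X'\times Y$, use $P_1=(P^{-1}+H^{-1})^{-1}$ and $K_1=(K^{-1}+H^{-1})^{-1}$. Then $K_1\preceq P_1$ and $x^\top P_1^{-1}x\le R+R'$ on $X'$. Also $K_1\preceq K$, so the bound on $Y$ persists.

For $X\times Y'$, use $P_2=P+H$ and $K_2=K+H$. Then $K_2\preceq P_2$ and $y^\top K_2y\le R+R'$ on $Y'$. Also $P_2\succeq P$, so the bound on $X$ persists.

The identity $P^{-1}+H^{-1}=P^{-1}(P+H)H^{-1}$ gives $\det P_1\det P_2=\det P\det H$, and likewise for $K$. Hence

$$\log\frac{\det P_1}{\det K_1}+\log\frac{\det P_2}{\det K_2}=\log\frac{\det P}{\det K}\le D.$$

One of the two terms is at most $D/2$. ∎

### B.3 Proof of Lemma 3

*Clusters.* In normal coordinates, the projections of the rows onto the coordinates in $\mathcal I$ lie in an ellipsoid with semiaxes $\sqrt{R\lambda_i}>2\sqrt R$. Take a maximal set of rows whose projections are more than $4\sqrt R$ apart. The balls of radius $2\sqrt R$ around these projections are disjoint and lie in the doubled ellipsoid. So there are at most $\prod_{i\in\mathcal I}\sqrt{\lambda_i}\le e^{D/2}$ such rows.

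The other coordinates of every row have norm at most $2\sqrt R$. Each row can therefore be assigned to a chosen row $x_0$ with $\|x-x_0\|\le6\sqrt R$.

Fix one cluster. On columns with $S_{x_0y}>7R$, we have $S>R\ge G$, and we approximate $e^{-S}$ by zero. On the other columns, $S=S_{x_0y}+\langle x-x_0,y\rangle$ lies in $[0,13R]$ and has $\gamma_2(S)\le13R$. Put $s=13R/2$. There the matrix $V=1-S/s$ has entries in $[-1,1]$ and $\gamma_2(V)\le3$.

*A polynomial.* Let $Z$ be a sum of a Poisson($s$) number of independent uniform signs. Then $\mathbb E\cos(Z\varphi)=e^{-s(1-\cos\varphi)}$. In terms of the Chebyshev polynomials $\mathsf T_j$, this says

$$e^{-S}=\mathbb E\,\mathsf T_{|Z|}(V).$$

For $0\le t\le1$, we have $\mathbb Ee^{tZ}\le e^{st^2}$. Taking $t=\sqrt{2G/s}$ gives

$$\Pr\bigl[|Z|>\sqrt{8sG}\bigr]\le2e^{-2G}\le e^{-G}.$$

Dropping these terms changes each entry by at most $e^{-G}$. The recurrence $\mathsf T_{j+1}(V)=2V\,\mathsf T_j(V)-\mathsf T_{j-1}(V)$, with entrywise products, gives $\gamma_2(\mathsf T_j(V))\le7^j$. So the truncated expansion has norm at most $7^{\sqrt{52RG}}\le e^{16\sqrt{RG}}$. Summing over clusters proves the lemma. ∎

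### B.4 Proof of Theorem 1

Discard rows and columns of measure zero, and assume $S\ne0$.

*The first certificate.* Factor $S$ in dimension $\operatorname{rank}S$, and choose a basis of row vectors with the largest absolute determinant. By Cramer's rule, all rows have coordinates in $[-1,1]$ in this basis. The dual coordinates of the columns are entries of $S$. Thus $P=dI$ and $K=I/(dB^2)$ form a $(1,D_0)$-certificate with $D_0=4d\log B$.

Put

$$D_h=2^{-16h}D_0,\qquad T_h=\sqrt{GD_h},\qquad R_h=2^{16h}T_0.$$

Note that $T_0\ge2G$. Let $h_*$ be the first $h$ with $D_h\le T_0$. For $h<h_*$, we have $G\le T_h\le R_h$ and $T_h^2>T_0$. Moreover,

$$R_{h_*}\le2^{16}D_0,\qquad16h_*\le16+\log_2T_0,\tag{7}$$

where the second bound uses $D_0\le T_0^2$.

*A tree of rectangles.* The root is the whole matrix. We maintain that a node at depth $16h+t$, with $0\le t<16$, has a $((1+1000t)R_h,\,2^{-t}D_h)$-certificate. It also inherits an $(R_h,D_h)$-certificate from its ancestor at depth $16h$.

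To process a node with $h<h_*$, keep a remainder rectangle, initially the whole node. Stop in either of two cases.

- The remainder is *negligible*: its measure is at most $e^{-2T_0}$ times that of the node.
- The remainder is *sparse*: the entries with $S\le G$ have relative measure below $e^{-G}$ in it.

Otherwise apply Lemma 1 to the remainder, with its conditional measures, $T=T_h$ and the inherited $(R_h,D_h)$-certificate. This gives a matrix $H$ with bound $R'=1000R_h$. Then apply Lemma 2 to the remainder with the node's own certificate. It gives a strip with a $((1+1000(t+1))R_h,\,2^{-t-1}D_h)$-certificate. Make this strip a child, remove it, and repeat. Since $16001\le2^{16}$, the invariant also holds at depth $16(h+1)$.

*Counting.* Each strip takes at least a fraction $e^{-40T_h}$ of the remainder. The number of children is therefore at most $(2T_0+1)e^{40T_h}\le e^{42T_h}$, using $T_0<T_h^2$. The number of nodes at depth $16h_*$ is at most

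$$\exp\Bigl(42\cdot16\sum_hT_h\Bigr)\le e^{700T_0}.$$

Apply Lemma 3 to each of them. By (7), each approximant has $\gamma_2\le\exp(T_0/2+2^{12}T_0)$. Let $M_1$ be the sum of the approximants, extended by zero. Then $\gamma_2(M_1)\le e^{CT_0}$, and $T_0=2\sqrt{dG\log B}$.

*The error.* The final nodes and all remainders partition the matrix. Nodes of equal depth are disjoint, so the negligible remainders have total measure at most

$$(16+\log_2T_0)\,e^{-2T_0}\le3e^{-G}.$$

The entries with $S\le G$ in sparse remainders have total measure at most $e^{-G}$. On these two sets $|M_2|\le1$, and elsewhere $|M_2|\le e^{-G}$. Hence $\mathbb EM_2^2\le5e^{-G}$. ∎

### B.5 Proof of Theorem 2

*Inclusion probabilities and cost.* By (GS), each round doubles a positive weight or sets it to zero, with equal conditional probability. So $w_j\in\{0,r\}$ and $\mathbb Ew_j=1$. A round spends $O(b^3Nd)$ operations on logits and $O(b^5+b^2d)$ on each group. Its total is $O(Nd\sqrt n)$.

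*Effective rank.* Fix a group $Y$ of at most $b$ keys. Define

$$(Az)_i=\sum_{j\in Y}z_jM_{ij}\bar{\mathbf v}_j,$$

as an operator from Euclidean $\mathbb R^Y$ to vector-valued $L^2$ of the uniform measure on queries. Put $\Gamma=A^*A$ and $e(\Gamma)=\operatorname{tr}\Gamma(I+\Gamma)^{-1}$. For a small constant $c_1\le1/8$, let

$$B'=\max\{B,b^{1/d}\},\qquad G=\frac{c_1\log^2b}{d\log B'}.$$

Then $G\le c_1\log b\le d\log B'$. We claim that

$$e(\Gamma)\le Cbe^{-G}.\tag{8}$$

If $G<1$, this follows from $e(\Gamma)\le b$. Assume $G\ge1$, which implies $d\le\log^2b$.

The operator $A'=A(I+\Gamma)^{-1}$ satisfies $\|A'\|_{\rm op}\le1/2$ and $\|A'\|_{\rm HS}^2\le e(\Gamma)=\langle A,A'\rangle$. Any decomposition $A=A_1+A_2$ therefore gives $e(\Gamma)\le\frac12\|A_1\|_{\rm tr}+\|A_2\|_{\rm HS}\sqrt{e(\Gamma)}$, and hence

$$e(\Gamma)\le\|A_1\|_{\rm tr}+\|A_2\|_{\rm HS}^2.\tag{9}$$

At most $256b$ queries have a tile that meets $Y$. On the other queries and the keys of $Y$, we have $M=e^{-S}$, where $S$ has rank at most $d+1$ and entries in $[0,B']$. Apply Theorem 1 there with uniform measures. For small $c_1$, it gives $\gamma_2(M_1)\le b^{1/4}$.

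Define $A_1$ as $A$ with $M_1$ in place of $M$, and zero on the excluded queries. If $(M_1)_{ij}=\langle\alpha_i,\beta_j\rangle$, then $A_1$ is the composition of

$$z\mapsto\sum_jz_j\,\beta_j\otimes\bar{\mathbf v}_j\qquad\text{and}\qquad\xi\mapsto\bigl((\alpha_i^\top\otimes I)\xi\bigr)_i.$$

Their Hilbert–Schmidt norms are at most $\sqrt b\max\|\beta_j\|$ and $\sqrt{d+1}\max\|\alpha_i\|$. Thus

$$\|A_1\|_{\rm tr}\le b^{3/4}\sqrt{d+1},\qquad\|A_2\|_{\rm HS}^2\le5be^{-G}+256b^2/N.$$

Since $b^2\le N$, $d\le\log^2b$ and $be^{-G}\ge b^{7/8}$, inequality (9) proves (8).

*One group.* Condition on the earlier rounds, which fix the groups. Each entry of $\hat\Gamma$ averages $b^3$ independent terms in $[-1,1]$, and $\mathbb E\hat\Gamma=\Gamma$. Hence

$$\mathbb E\|\Gamma-\hat\Gamma\|_{\rm tr}\le\sqrt b\;\mathbb E\|\Gamma-\hat\Gamma\|_{\rm HS}\le1.$$

The function $e$ is concave on positive semidefinite matrices. With (GS), this gives

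$$\mathbb E\|Az\|^2\le2\,\mathbb E\operatorname{tr}\Gamma(I+\hat\Gamma)^{-1}\le2\,\mathbb Ee(\hat\Gamma)+2\le Cbe^{-G}.$$

*All rounds.* Let $\Delta_i=\sum_j(w_j-1)M_{ij}\bar{\mathbf v}_j$. After $l$ rounds, the surviving weights equal $2^l$, and the expected number of groups is at most $N/(2^lb)+1$. Contributions of different rounds are martingale increments. Within a round, given the sampled queries, the groups are independent and centered. Using $b\le n$, we obtain

$$\frac1N\sum_i\mathbb E\|\Delta_i\|^2\le\sum_{l<\log_2r}4^l\Bigl(\frac N{2^lb}+1\Bigr)Cbe^{-G}\le C'rNe^{-G}.\tag{10}$$

*Normalization.* As in [1], put

$$\delta_i=\sum_{j\in\mathcal F_i}p_{ij}(w_j-1),\qquad\mathbf U_i=\sum_{j\in\mathcal F_i}p_{ij}(w_j-1)(\mathbf v_j-\mathbf o_i),$$

so that $(1+\delta_i)(\hat{\mathbf o}_i-\mathbf o_i)=\mathbf U_i$. Both outputs lie in the unit ball, so $\|\hat{\mathbf o}_i-\mathbf o_i\|\le\|\mathbf U_i\|+2|\delta_i|$.

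On $\mathcal F_i$, we have $p_{ij}=M_{ij}\max_{j'\in\mathcal F_i}p_{ij'}$. Diffuseness therefore gives $\|\hat{\mathbf o}_i-\mathbf o_i\|\le5(\kappa/N)\|\Delta_i\|$. By (10), $\mathrm{err}^2\le C\kappa^2e^{-G}/n$. The bound $\log b\ge\frac18\log n$ completes the proof. ∎

### B.6 Proof of Proposition 1

Put $\sigma=(5Q)^{-k}$ and $[g]=\{0,\dots,g-1\}$.

*A well-conditioned matrix.* For $x,y\in[g]^\ell$ and $t\in[Q]$, let $E_{(x,t),y}$ be the indicator of $\langle x,y\rangle=t$. For a real vector $z$, the sum $\sum_te^{2\pi\mathrm it/g}(Ez)_{x,t}$ is its Fourier coefficient at $x$ on $(\mathbb Z/g\mathbb Z)^\ell$. By Parseval and Cauchy–Schwarz, the average of $(Ez)_{x,t}^2$ over all rows is at least $\|z\|^2/Q^2$.

The matrix with entries $e^{-(\langle x,y\rangle-t)^2}$ is obtained from $E$ by applying $(e^{-(t-t')^2})_{t,t'}$ in the variable $t$. By diagonal dominance, the eigenvalues of the latter are at least $1-2\sum_{j\ge1}e^{-j^2}>1/5$. The $k$-th tensor power has entries

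$$\exp\Bigl(-\sum_{a=1}^k\bigl(\langle x_a,y_a\rangle-t_a\bigr)^2\Bigr).\tag{11}$$

Keep any $3N/4$ of its $g^{k\ell}$ columns. A uniformly random row $f$ then satisfies $\mathbb Eff^\top\succeq\sigma^2I$.

*Selecting $N$ rows.* We choose rows $f_1,\dots,f_N$, with repetition allowed, such that

$$\sum_if_if_i^\top\succeq\frac N{56}\,\mathbb Eff^\top.\tag{12}$$

The argument is the lower barrier of [19]. After a linear substitution, assume $\mathbb Eff^\top=I$. We maintain a partial sum $A$ and a number $s$ with $A\succ sI$ and $\Phi=\operatorname{tr}(A-sI)^{-1}\le7$. Start from $A=0$ and $s=-3N/28$.

Since $A-sI\succeq I/7$, the matrix $V=(A-(s+\frac18)I)^{-1}$ is positive definite. Let $\alpha_j$ and $\beta_j$ be corresponding eigenvalues of $(A-sI)^{-1}$ and $V$. Then $\beta_j=\alpha_j+\alpha_j\beta_j/8$. Put $\Delta=\operatorname{tr}V-\Phi=\frac18\sum\alpha_j\beta_j$. By Cauchy–Schwarz,

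$$\operatorname{tr}V^2=8\Delta+\tfrac18\sum_j\alpha_j\beta_j^2\ \ge\ 8\Delta+\frac{8\Delta^2}{\Phi}\ \ge\ \Delta(1+\operatorname{tr}V).$$

By averaging, some row has $f^\top V^2f\ge\Delta(1+f^\top Vf)$. The Sherman–Morrison formula shows that adding $ff^\top$ to $A$ and $1/8$ to $s$ does not increase $\Phi$. After $N$ steps, $s=N/8-3N/28=N/56$. This proves (12).

*The head.* The selected rows are the patch queries. There are three kinds of keys.

- Each $4\times4$ cell has twelve *signal keys*. They are the retained columns, with the exponent in (11) as logit and value $\mathbf e_1$.
- Each cell has four *background keys*, with logit 0 and value $\mathbf 0$.
- One *global token* has logit $\log(N/16)$ and value $\mathbf e_2$.

The exponent in (11) is a linear combination of the constant 1 and the monomials of degree one or two in each $y_a$. With one more coordinate for the global token, dimension $k\ell(\ell+3)/2+2\le4k\ell^2$ suffices.

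All patch logits lie in $[-kQ^2,0]$, and every normalizer lies in $[N/4,17N/16]$. So the head is $(4,B)$-diffuse. Every cell has unnormalized mass between 4 and 16. The far mass is at least $(N-256)/4$, and the remaining mass is at most $N/16+256$. Since $N\ge4000^2$, the far share is at least $3/4$.

*The error.* Let $M$ be the matrix (11) on the queries and signal keys, with the entries inside each query's own tile set to zero. This subtracts a block-diagonal matrix of Euclidean operator norm at most 256. By (12) and $\sigma\sqrt N\ge4000$, every $z$ satisfies

$$\|Mz\|\ge\bigl(\sigma\sqrt{N/56}-256\bigr)\|z\|\ge\frac{\sigma\sqrt N}{15}\|z\|.\tag{13}$$

By Markov's inequality, with probability at least $1/5$ the sample has at most $5N/8$ nonzero weights. Fix such a draw, and let $z$ be the restriction of $w-\mathbf 1$ to the signal keys. At least $N/8$ of its entries equal $-1$.

Let $\varrho_i$ be the ratio of the first coordinate of $\mathbf o_i$ to the second, and define $\hat\varrho_i$ from $\hat{\mathbf o}_i$ in the same way. The normalizers cancel and the global token is read exactly. So $\hat\varrho_i-\varrho_i=16(Mz)_i/N$, and (13) gives

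$$\frac1N\sum_i(\hat\varrho_i-\varrho_i)^2\ge\frac{\sigma^2}{8N}.\tag{14}$$

If some query has $\|\hat{\mathbf o}_i-\mathbf o_i\|>1/34$, the mean squared error of this draw already exceeds $1/(34^2N)$. Otherwise every $\hat{\mathbf o}_i$ has second coordinate at least $1/34$, because that of $\mathbf o_i$ is at least $1/17$. As $\varrho_i\le12$, we then have $|\hat\varrho_i-\varrho_i|\le34\cdot13\,\|\hat{\mathbf o}_i-\mathbf o_i\|$, and (14) applies. In both cases the mean squared error of the draw is at least $c\sigma^2/N$. ∎

### B.7 Proofs of Theorem 3 and Corollary 1

*(i)* The hypotheses give $d\ge c_0^{-2}$, so $d$, $B$ and $N$ are large when $c_0$ is small. Take

$$g=\lfloor B^{1/8}\rfloor,\qquad\ell=\Bigl\lfloor\frac1{200\theta}\Bigr\rfloor,\qquad k=\Bigl\lceil\frac{16\theta d}\ell\Bigr\rceil.$$

We check the four conditions of Proposition 1.

- Since $g\ge B^{1/16}$, we have $g^{k\ell}\ge B^{\theta d}=N$.
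- Since $\theta^2d\ge1$, we have $k\ell^2\le16\theta d\ell+\ell^2\le d/4$.
- Consequently $kQ^2=k\ell^2g^4\le d\sqrt B\le B$.
- Since $\ell\ge1/(400\theta)$, we have $k\le6401\theta^2d$. Also $5Q\le B$. So $(5Q)^k\le N^{6401\theta}\le\sqrt N/4000$ for small $c_0$.

Proposition 1 gives $\mathrm{err}\ge cN^{-1/2-6401\theta}$. The constant is absorbed into the exponent, because $N^\theta=B^{\theta^2d}\ge B\ge c_0^{-4}$.

*(ii)* Apply Proposition 1 with $k=1$, $g=2$ and $\ell=\lceil\log_2N\rceil$.

*The corollary.* Its range is exactly $d^{-1/2}\le\theta\le c_0$, so part (i) gives the lower bound. For $r\le8$, we have $\log n\ge\frac12\log N$, and Theorem 2 gives $\mathrm{err}\le CN^{-1/2-c\theta}$. For small enough $c_0$, the inequality $N^\theta\ge c_0^{-4}$ absorbs this constant as well. ∎
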